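# One Pass of SGD Can Beat Every Function of the Training Loss under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is often explained through an estimator computed from the training loss, such as ridge regression or a preconditioned least-squares estimator. We show that under covariate shift all such estimators can fail where SGD succeeds. We study well-specified, overparameterized linear regression with $n$ samples and bounded kurtosis. The source covariance has a negligible tail and an unknown, well-conditioned leading block of size $k\le cn$, which supports the target covariance $\mathbf T$. Among all functions of the training loss, the minimax target risk is of order $\operatorname{tr}\mathbf T/n+\|\mathbf T\|k^2/n^2$. For $k\le cn/\ln^2 n$, one pass of SGD pays only the first term, up to a logarithm. In single-point prediction this gives risk $O(\ln n/n)$ against $\Omega(\ln^{-4}n)$. Up to logarithms, no larger gap is possible at bounded signal-to-noise ratio. We also find the exact single-point rate when the source covariance is known, and for a class of power-law spectra. The hard covariates are mixtures of two centred Gaussians.

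## 1 Introduction

Under covariate shift, a model is trained on one input distribution and evaluated on another. Anonymous (n.d.), henceforth the source paper, studies SGD for linear regression in this setting. It bounds the target risk of SGD by that of a preconditioned least-squares estimator plus a residual variance. Its Theorem 11 then gives a problem on which SGD has risk $\tilde O(1/n)$ while ridge regression has risk $\Omega(1/\sqrt n)$.

That separation comes from the shape of the ridge filter, and principal component regression removes this type of gap (Tang et al., 2025). It is therefore consistent with the view that SGD is a cheap way to compute a good full-batch estimator. We ask how far it can be strengthened:

*How large can the advantage of SGD be, and does it survive when ridge regression is replaced by an arbitrary function of the training loss?*

We call such functions *loss-based estimators*. They include regularized empirical risk minimization, principal component regression, all full-batch optimizers, and the preconditioned estimators of the source paper. We determine their minimax risk in three settings, all with well-specified labels and bounded kurtosis.

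1. **Unknown source covariance.** Suppose the source has $k\le cn$ well-conditioned directions, which support the target, and a long negligible tail. Loss-based estimators pay $\|\mathbf T\|k^2/n^2$ on top of the usual $\operatorname{tr}\mathbf T/n$ (Theorem 1). SGD avoids this term for $k\le cn/\ln^2n$. The ratio of risks reaches $n/\ln^5 n$, and at bounded signal-to-noise ratio it cannot exceed $O(n)$ (Section 5.1).
2. **Known source covariance.** In the same model, with a single target point and signal-to-noise ratio $B^2$, the extra term is $\min\{B^2/n,\,k^2/n^2\}$ (Theorem 2). At high signal-to-noise ratio, SGD therefore beats even the optimally preconditioned estimator.
3. **Power-law spectra.** For single-point prediction with only a bound on the signal variance, we find the smoothness of the target point at which loss-based estimators reach the rate $1/n$. SGD needs strictly less, up to a logarithm in the rate, when the decay exponent lies in $(1,2)$ (Theorem 6).

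The lower bounds are information-theoretic and worst-case over a problem class. The first rests on an exact symmetry: a Gram matrix cannot distinguish randomness in the population covariance from randomness in the sample.

## 2 Related Work

**Optimality in Covariate Shift.** Lei et al. (2021) and Pathak et al. (2024) develop minimax theory for linear estimators under ellipsoidal constraints. In the source paper's version of this theory, the upper and lower bounds differ by a factor of the order of one plus the signal-to-noise ratio. Theorem 2 shows that no loss-based estimator removes this factor in general.

**Separations between SGD and Batch Methods.** The closest results are Theorem 11 of the source paper and the in-distribution comparisons of Zou et al. (2021) and Wu et al. (2025). The last of these gives a problem on which gradient descent has risk $\Omega(n^{-0.2})$ and SGD has risk $O(\ln n/n)$. These results concern particular algorithms. They already hold for Gaussian data, where the training loss is a sufficient statistic and so some loss-based estimator matches SGD. For non-quadratic convex losses, Amir et al. (2021) separate SGD from full-batch methods with few gradient queries, and Kale et al. (2021) separate it from regularized risk minimization. We know of no earlier separation of SGD from all functions of the least-squares training loss.

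**Bias of Misspecified Least Squares.** In a misspecified $k$-dimensional regression, a least-squares coefficient can have bias of order $k/n$ (Mammen, 1993; Chang et al., 2023). Chang et al. (2023) reduce this bias using individual observations. Cross-fitting avoids related biases (Newey and Robins, 2018), and Agrawalla et al. (2023) prove central limit theorems for linear functionals of online SGD in high dimension. Thus the size of our extra term is familiar, as is the fact that individual observations help. Our contribution is to prove that no function of the sample second moments can remove it.

## 3 Problem Formulation and Preliminaries

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\mathbf u\|_{\mathbf A}=\|\mathbf A^{1/2}\mathbf u\|$. Total variation distance is $\mathrm{TV}$. The Wishart law $\mathcal W_m(N,\boldsymbol\Sigma)$ is that of a sum of $N$ outer products of independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors in $\mathbb R^m$. Unless stated otherwise, $c>0$ is a small absolute constant, $C$ and the constants in $\lesssim$ and $\eqsim$ are absolute, and $n$ exceeds an absolute constant.

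### 3.1 Linear Regression under Covariate Shift

We observe $n$ i.i.d. source samples $(\mathbf x_i,y_i)$, stacked as $(\mathbf X,\mathbf y)$. Put $\mathbf S=\mathbb E\,\mathbf x\mathbf x^\top\succ\mathbf O$ and $\hat{\mathbf S}=\mathbf X^\top\mathbf X/n$. For a target covariance $\mathbf T$, the risk of $\hat{\mathbf w}$ is $\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|_{\mathbf T}^2$.

By SGD we mean Algorithm 1 of the source paper without momentum. It starts from $\mathbf w_0=\mathbf 0$ and runs $L=\lfloor\log_2n\rfloor$ stages of $K=\lfloor n/L\rfloor$ steps:
$$\mathbf w_t=\mathbf w_{t-1}-\delta_t(\mathbf x_t^\top\mathbf w_{t-1}-y_t)\mathbf x_t,\qquad \delta_t=\delta/4^{\ell-1}\ \text{ in stage }\ell .$$
It returns the last iterate.

### 3.2 Assumptions

We use the response model and moment condition of the source paper.

**Assumption 1.** $y=\mathbf x^\top\mathbf w^*+\epsilon$, where $\mathbb E[\epsilon\mid\mathbf x]=0$ and $\mathbb E[\epsilon^2\mid\mathbf x]\le\sigma^2$.

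**Assumption 2.** $\mathbb E[\mathbf x\mathbf x^\top\mathbf A\mathbf x\mathbf x^\top]\preceq\psi\operatorname{tr}(\mathbf S\mathbf A)\,\mathbf S$ for all $\mathbf A\succeq\mathbf O$, where $\psi\ge1$.

By Cauchy–Schwarz, Assumption 2 holds if every one-dimensional projection has kurtosis at most $\psi$. In particular, it holds with $\psi=9$ for a mixture of two centred Gaussians with weights at least $1/3$.

### 3.3 Minimax Risk of Loss-Based Estimators

Knowing the training loss $\mathbf w\mapsto\|\mathbf X\mathbf w-\mathbf y\|^2/(2n)$ is equivalent to knowing the Gram matrix $[\mathbf X,\mathbf y]^\top[\mathbf X,\mathbf y]$.

**Definition 1 (Loss-Based Estimator).** An estimator is *loss-based* if it is a measurable function of this Gram matrix and independent randomness. The function may depend on $n$, on $\mathbf T$ and on the problem class. For a class $\mathcal P$, let
$$\mathfrak R(\mathcal P)=\inf_{\hat{\mathbf w}\text{ loss-based}}\ \sup_{\mathcal P}\ \mathbb E\|\hat{\mathbf w}-\mathbf w^*\|_{\mathbf T}^2 .$$

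SGD, sample splitting and the jackknife are not loss-based.

**Definition 2 (Problem Classes).** Let $D=n^3$ and $1\le B\le n$. The class $\mathcal P(k,B)$ consists of the problems in dimension $k+D$ that satisfy Assumptions 1 and 2 with $\sigma=1$ and $\psi=9$, and for which
$$\mathbf S=\operatorname{diag}\{\mathbf S_0,\ n^{-5}\mathbf I_D\},\qquad \tfrac14\mathbf I_k\preceq\mathbf S_0\preceq4\mathbf I_k,$$
$$\|\mathbf w^*\|_{\mathbf M}\le1,\qquad \mathbf M=\operatorname{diag}\{\mathbf S_0/B^2,\ n^{-5}\mathbf I_D\}.$$
The subclass with $\mathbf S_0=\mathbf I_k$ is $\mathcal P_0(k,B)$. We call the first $k$ coordinates the *head* and the others the *tail*.

The matrices $\mathbf M$ and $\mathbf S$ commute, and the signal-to-noise ratio is $\|\mathbf M^{-1/2}\mathbf S\mathbf M^{-1/2}\|/\sigma^2=B^2$. The subclass $\mathcal P_0(k,B)$ is one of the classes $\mathcal P(W_{\mathbf M},\mathbf S,\mathbf T)$ of the source paper, on which estimators know $\mathbf S$, $\mathbf M$ and $\mathbf T$.

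## 4 Target Excess Risk of Loss-Based Estimators

**Theorem 1 (Unknown Source Covariance).** *Let $1\le k\le cn$ and $1\le B\le n$, and let $\mathbf T\succeq\mathbf O$ be supported on the head. Then*
$$\mathfrak R(\mathcal P(k,B))\eqsim\frac{\operatorname{tr}\mathbf T}{n}+\|\mathbf T\|\frac{k^2}{n^2}.$$
*Ridge regression with $\lambda=n^{-2}$ attains this rate.*

If the target weights all head directions equally, the first term dominates. The second matters when the target concentrates on fewer than $k^2/n$ directions, so it is an effect of the shift.

The lower bound uses a Gaussian component whose covariance is itself a sample covariance of $N$ hidden vectors. The learner receives $m$ samples from this component. The law of their Gram matrix is symmetric in $(m,N)$, while the regression coefficient has a correction of order $k/N$. Exchanging $m\approx n/3$ and $N\approx2n/3$ moves the coefficient by order $k/n$ without changing the law of that Gram matrix. The tail coordinates make the model well specified while revealing almost nothing.

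**Theorem 2 (Known Source Covariance).** *Let $1\le k\le cn$, $1\le B\le n$ and $\mathbf T=\mathbf e_1\mathbf e_1^\top$. Then*
$$\mathfrak R(\mathcal P_0(k,B))\eqsim\frac1n+\min\left\{\frac{B^2}{n},\ \frac{k^2}{n^2}\right\}.$$
*For rotation-equivariant loss-based estimators, the lower bound holds with one fixed law of $\mathbf x$ and $\mathcal N(0,1)$ noise, the supremum being over $\mathbf w^*$ alone.*

The two terms in the minimum are attained by a preconditioned estimator and by ridge regression. The last assertion covers every spectral filter, even one designed with full knowledge of the source and target covariate laws.

### 4.1 An Upper Bound for General Spectra

The upper bound in Theorem 1 follows from a result that needs no block structure. For $\lambda>0$, define
$$\mathbf A=\mathbf S+\lambda\mathbf I,\quad d_\lambda=\operatorname{tr}(\mathbf S\mathbf A^{-1}),\quad \mathbf T_\lambda=\mathbf S^{1/2}\mathbf A^{-1}\mathbf T\mathbf A^{-1}\mathbf S^{1/2},\quad \beta=\lambda\|\mathbf A^{-1}\mathbf w^*\|_{\mathbf S}.$$
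Note that $\beta\le\|\mathbf w^*\|_{\mathbf S}$. Consider $\hat{\mathbf w}=g(\hat{\mathbf S})\mathbf X^\top\mathbf y/n$ with $g(t)=(1-\varphi(t))/t$. Taking $\varphi(t)=\lambda/(t+\lambda)$ gives ridge regression, and taking $\varphi(t)=e^{-t/\lambda}$ gives gradient flow.

**Theorem 3 (Upper Bound of Ridge Regression and Gradient Flow).** *Let Assumptions 1 and 2 hold. Suppose that $\|\mathbf S\|\le n^{C_0}\lambda$ and $d_\lambda\le c_\psi n$, where $c_\psi>0$ is a small constant depending only on $\psi$. Then both estimators satisfy*
$$\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|_{\mathbf T}^2\lesssim\|\varphi(\mathbf S)\mathbf w^*\|_{\mathbf T}^2+(\sigma^2+\beta^2)\frac{\operatorname{tr}\mathbf T_\lambda}{n}+\beta^2\|\mathbf T_\lambda\|\frac{d_\lambda^2}{n^2},$$
*with a constant depending only on $\psi$ and $C_0$.*

For gradient flow, the first two terms correspond to the effective bias and effective variance in the source paper's bound for SGD. The third has no counterpart there, and Theorem 1 shows that it cannot be dropped.

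## 5 Optimality Analysis

SGD evaluates each sample at an iterate independent of that sample, and it does not pay the extra term.

**Proposition 4 (Upper Bound of SGD).** *Let $k\le cn/\ln^2n$ and $1\le B\le n$, and let $\mathbf T\succeq\mathbf O$ be supported on the head. On every problem in $\mathcal P(k,B)$, SGD with $\delta=1/(36(4k+1))$ has risk at most $C\operatorname{tr}(\mathbf T)\ln n/n$.*

The lower bound $\operatorname{tr}\mathbf T/n$ holds for all estimators (Appendix A.2). Hence SGD is minimax optimal here up to a factor $\ln n$, without knowing $\mathbf S_0$, $\mathbf T$ or $B$.

### 5.1 Separations

Theorems 1 and 2 and Proposition 4 immediately give the following.

**Corollary 5 (Separation from All Loss-Based Estimators).** *Let $k=\lfloor cn/\ln^2n\rfloor$ and $\mathbf T=\mathbf e_1\mathbf e_1^\top$. On each of the classes $\mathcal P(k,1)$ and $\mathcal P_0(k,\sqrt n)$, SGD has worst-case risk $O(\ln n/n)$. On each class, every loss-based estimator has worst-case risk $\Omega(\ln^{-4}n)$.*

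**Remark 1 (No Larger Gap at Bounded Signal-to-Noise Ratio).** Consider any class $\mathcal P(W_{\mathbf M},\mathbf S,\mathbf T)$ with $\psi\ge3$ and bounded signal-to-noise ratio. Let $\mathbf u$ be a top unit eigenvector of $\mathbf T'=\mathbf M^{-1/2}\mathbf T\mathbf M^{-1/2}$. The zero estimator has risk at most $\|\mathbf T'\|$. The two Gaussian problems with $\mathbf w^*=\pm\mathbf M^{-1/2}\mathbf u/\sqrt n$ have bounded $n$-sample Kullback–Leibler divergence, so every estimator has worst-case risk $\gtrsim\|\mathbf T'\|/n$. On such a class, or a union of them, the ratio of risks is therefore $O(n)$. Corollary 5 attains $n/\ln^5n$ with $B=1$.

A polynomial separation does not require a spectral gap. Fix $a>1$, $r>1/a$ and $c_0=108\cdot2^a$. Let $\mathcal Q(a,r)$ consist of the problems, in any finite dimension, that satisfy Assumptions 1 and 2 with $\sigma=1$ and $\psi=9$, have $\mathbf T=\mathbf v\mathbf v^\top$, and obey
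$$c_0^{-1}i^{-a}\le\lambda_i\le c_0i^{-a},\qquad\|\mathbf w^*\|_{\mathbf S}\le1,\qquad\sum_{i\ge j}\frac{v_i^2}{\lambda_i}\le c_0j^{1-ra}\quad\text{for all }j .$$
Here $\lambda_i$ are the decreasing eigenvalues of $\mathbf S$, and $v_i$ are the coordinates of $\mathbf v$ in its eigenbasis. Estimators know $\mathbf v$ but not $\mathbf S$. This is the model of Corollary 12 in the source paper at source exponent $s=0$, with its condition $v_i\eqsim i^{-(1+r)a/2}$ relaxed to a bound on tail sums.

**Theorem 6 (Single Point Prediction).** *With constants and a lower limit on $n$ depending only on $a$ and $r$,*
$$\mathfrak R(\mathcal Q(a,r))\eqsim\begin{cases}n^{-2(ra-1)/(ra+1)},&2\le ra\le3,\\ n^{-1},&ra\ge3,\end{cases}$$
*and ridge regression attains these rates. If $ra\ge1+a$, then SGD with a step size $\delta$ depending only on $a$ has risk $O(\ln n/n)$ throughout $\mathcal Q(a,r)$.*

Thus SGD is polynomially better than every loss-based estimator on $\mathcal Q(a,r)$ whenever $1+a\le ra<3$.

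## 6 Conclusion

The separation between SGD and ridge regression under covariate shift can be raised from order $\sqrt n$ to order $n$, up to logarithms, and extended to every function of the training loss. With non-Gaussian covariates, summing the losses of the samples discards information that a concentrated target needs. Our constructions use dimension of order $n^3$, which we have not optimized. We leave open the exact power-law rates for $ra<2$ and for positive source exponents.

## References

- B. Agrawalla, K. Balasubramanian, P. Ghosal. High-dimensional central limit theorems for linear functionals of online least-squares SGD. Preprint, 2023.
- I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). *NeurIPS*, 2021.
- Anonymous. Generalization analysis of SGD in linear regression under covariate shift: a view from preconditioning. ICLR submission, n.d.
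- W. Chang, A. K. Kuchibhotla, A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795, 2023.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule. *NeurIPS*, 2019.
- Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.
- J. Ipsen, M. Kieburg. Weak commutation relations and eigenvalue statistics for products of rectangular random matrices. *Physical Review E*, 2014.
- S. Kale, A. Sekhari, K. Sridharan. SGD: the role of implicit regularization, batch-size and multiple-epochs. *NeurIPS*, 2021.
- V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
- Q. Lei, W. Hu, J. Lee. Near-optimal linear regression under distribution shift. *ICML*, 2021.
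- E. Mammen. Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics*, 1993.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- W. Newey, J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. Preprint, 2018.
- R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.
- S. Tang, J. Wu, J. Fan, C. Jin. Benign overfitting in out-of-distribution generalization of linear models. *ICLR*, 2025.
- J. Wu, P. Bartlett, S. Kakade, J. Lee, B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.
- J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. *NeurIPS*, 2022.
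- D. Zou, J. Wu, V. Braverman, Q. Gu, D. Foster, S. Kakade. The benefits of implicit regularization from SGD in least squares problems. *NeurIPS*, 2021.

## A Proofs of the Lower Bounds in Section 4

### A.1 Preliminaries

We use two standard facts.

- **(F1)** If $\mathbf W\sim\mathcal W_m(N,\mathbf I)$ with $N\ge m$, the Schur complement $1/(\mathbf W^{-1})_{11}$ is $\chi^2_{N-m+1}$. It is independent of the entries of $\mathbf W$ other than $W_{11}$ (Muirhead, 1982).
- **(F2)** For $N\ge m$, all singular values of an $N\times m$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Lemma 1.** *Let $\mathbf Y$ be a random matrix with $n$ rows, and let $\mathbf G$ be an independent standard Gaussian matrix with $n$ rows. Given $\mathbf Y$, the law of the Gram matrix of $[\mathbf Y,\mathbf G]$ depends only on $\mathbf Y^\top\mathbf Y$.*

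*Proof.* If $\mathbf Y_1^\top\mathbf Y_1=\mathbf Y_2^\top\mathbf Y_2$, then $\mathbf Y_1=\mathbf U\mathbf Y_2$ for an orthogonal $\mathbf U$. So $[\mathbf Y_1,\mathbf G]$ and $[\mathbf Y_2,\mathbf U^\top\mathbf G]$ have the same Gram matrix, and $\mathbf U^\top\mathbf G$ is standard Gaussian. □

**Lemma 2.** *Let $\mathbf W\sim\mathcal W_m(N,\boldsymbol\Sigma)$ with $N>m$ and $\boldsymbol\Sigma\succ\mathbf O$. For every fixed symmetric $\mathbf E$,*
$$\mathrm{TV}(\mathbf W+\mathbf E,\mathbf W)\le\frac{C\|\boldsymbol\Sigma^{-1}\|\,\|\mathbf E\|_*}{\sqrt{N-m+1}} .$$

*Proof.* A congruence reduces the claim to $\boldsymbol\Sigma=\mathbf I$. Decompose $\mathbf E$ spectrally. Translation invariance of TV, the triangle inequality and rotation invariance of $\mathbf W$ reduce it further to $\mathbf E=t\mathbf e_1\mathbf e_1^\top$. By (F1), the distance is then that between a $\chi^2_{N-m+1}$ variable and its shift by $t$. For a unimodal density this is at most $|t|$ times the maximum of the density, which here is at most $C/\sqrt{N-m+1}$. □

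Call a law of $(\mathbf z,f)\in\mathbb R^m\times\mathbb R$ a *core* if it has positive definite covariance and is a mixture of two centred, possibly degenerate, Gaussians with weights at least $1/3$. For a core, put
$$\mathbf b=(\mathbb E\,\mathbf z\mathbf z^\top)^{-1}\mathbb E\,\mathbf zf,\qquad h^2=\mathbb E(f-\mathbf b^\top\mathbf z)^2,\qquad\xi=(f-\mathbf b^\top\mathbf z)/h .$$
Fix $\nu>0$. For a unit vector $\mathbf u\in\mathbb R^D$, the *lift* of the core is the problem
$$\mathbf x=\Big(\mathbf z,\ \sqrt\nu\,\big[\xi\mathbf u+(\mathbf I-\mathbf u\mathbf u^\top)\mathbf g\big]\Big),\qquad y=f+\epsilon,$$
where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_D)$, $\epsilon\sim\mathcal N(0,1)$ and $(\mathbf z,f)$ are independent. The vector $\mathbf x$ is again a mixture of two centred Gaussians. The lift satisfies Assumptions 1 and 2 with $\sigma=1$ and $\psi=9$, and
$$\mathbf S=\operatorname{diag}\{\mathbb E\,\mathbf z\mathbf z^\top,\nu\mathbf I_D\},\qquad\mathbf w^*=(\mathbf b,\ h\mathbf u/\sqrt\nu),\qquad\|\mathbf w^*\|_{\mathbf S}^2=\mathbb Ef^2 .$$
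Hiding a signal in a random direction is a standard device in detection lower bounds; see Ingster et al. (2010). In Appendix A we take $\nu=n^{-5}$, but the next lemma holds for any $\nu$.

**Lemma 3.** *Let $\Pi_\pm$ be priors on laws of $(\mathbf z,f)$. Let $\mathcal G_\pm$ be the resulting marginal laws of the Gram matrix of $n$ samples of $(\mathbf z,f)$, and suppose $\mathrm{TV}(\mathcal G_+,\mathcal G_-)\le1/2$. Suppose there are $t\in\mathbb R$, $\Delta>0$ and sets $\mathcal C_\pm$ of cores such that $\Pi_\pm(\mathcal C_\pm)\ge0.9$ and $\pm(b_1-t)\ge\Delta$ on $\mathcal C_\pm$. Then every loss-based estimator satisfies*
$$\sup\ \mathbb E(\hat w_1-w_1^*)^2\ge\Delta^2/10,$$
*where the supremum is over lifts of cores in $\mathcal C_+\cup\mathcal C_-$.*

*Proof.* Condition $\Pi_\pm$ on $\mathcal C_\pm$. The distance between the Gram laws becomes at most $0.7$. Draw $\mathbf u$ uniformly from the sphere.

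Condition on the core and its $n$ samples, and let $\boldsymbol\xi=(\xi_i)_{i\le n}$. The tail of $\mathbf X$, divided by $\sqrt\nu$, is $\mathbf N=\boldsymbol\xi\mathbf u^\top+\mathbf G(\mathbf I-\mathbf u\mathbf u^\top)$ with $\mathbf G$ standard Gaussian. Its law is invariant under right rotations. It is therefore obtained by a fixed Markov kernel from the law of
$$\mathbf N\mathbf N^\top=\boldsymbol\xi\boldsymbol\xi^\top+\mathbf W,\qquad\mathbf W\sim\mathcal W_n(D-1,\mathbf I).$$
A standard Gaussian matrix has the same representation, with $\boldsymbol\xi$ replaced by a standard Gaussian vector. By Lemma 2, the two matrix laws are within $C(\|\boldsymbol\xi\|^2+n)/\sqrt{D-n}$ in TV. The expectation of this bound is $O(n^{-1/2})$.

At this cost we may replace $\mathbf N$ by independent Gaussian noise. Lemma 1, applied to the tail and the label noise, now shows that the two marginal laws of the training loss are within $0.7+o(1)$. The test $\mathbb 1\{\hat w_1>t\}$ therefore errs with probability at least $0.1$ under one of the priors. On that event $|\hat w_1-w_1^*|\ge\Delta$. □

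### A.2 Lower Bound in Theorem 1

**The term $\operatorname{tr}\mathbf T/n$.** Take Gaussian covariates with $\mathbf S_0=\mathbf I$, and standard Gaussian noise. Let $\mathbf w^*$ have zero tail, and let its head range over $\{\pm1/(2\sqrt n)\}^k$ in an eigenbasis of $\mathbf T$. Neighbouring vertices have $n$-sample Kullback–Leibler divergence $1/2$. Assouad's lemma gives risk $\gtrsim\operatorname{tr}\mathbf T/n$ for every estimator, already on $\mathcal P_0(k,B)$.

**The term $\|\mathbf T\|k^2/n^2$.** We may assume $k\ge C_1\sqrt n$ for a large constant $C_1$, since otherwise the first term dominates. The class is invariant under rotations of the head, so we may also assume $\mathbf T\succeq\|\mathbf T\|\mathbf e_1\mathbf e_1^\top$.

We define one prior for each $p\in\{1/3,2/3\}$. Put $p'=1-p$. Draw $N\sim\mathrm{Bin}(n,p')$ and an $N\times k$ standard Gaussian matrix $\mathbf H$, and let $\mathbf W=\mathbf H^\top\mathbf H/(np')$. Given $\mathbf W$, let $f\sim\mathcal N(0,1)$ and $\boldsymbol\zeta$ be independent, with
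$$\boldsymbol\zeta\sim\begin{cases}\mathcal N(\mathbf 0,\mathbf W/p)&\text{with probability }p,\\ \mathbf 0&\text{with probability }p',\end{cases}\qquad\qquad\mathbf z=f\mathbf e_1+\boldsymbol\zeta .$$

*The Gram laws coincide.* The number $m$ of samples from the first component is $\mathrm{Bin}(n,p)$ and independent of $N$. With $\mathbf G$ an $m\times N$ standard Gaussian matrix,
$$\sum_{i=1}^n\boldsymbol\zeta_i\boldsymbol\zeta_i^\top\overset{d}{=}\frac{\mathbf H^\top\mathbf G^\top\mathbf G\mathbf H}{npp'}\overset{d}{=}\frac1{npp'}\sum_js_j(\mathbf G)^2\,\mathbf h_j\mathbf h_j^\top .$$
Here $s_j(\mathbf G)$ are the nonzero singular values, and the $\mathbf h_j\sim\mathcal N(\mathbf 0,\mathbf I_k)$ are independent of each other and of $\mathbf G$.

Exchanging $p$ and $p'$ replaces the law of $\mathbf G$ by that of $\mathbf G^\top$. This changes neither the singular values nor $pp'$, so the sum has the same law under both priors. (For fixed sizes, this is an instance of the commutation relations of Ipsen and Kieburg, 2014.) The pair $(\mathbf z,f)$ is a fixed linear image of $(\boldsymbol\zeta,f)$, so Lemma 1 gives $\mathcal G_+=\mathcal G_-$.

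*The coefficients differ.* We have $\mathbb E\,\mathbf z\mathbf z^\top=\mathbf W+\mathbf e_1\mathbf e_1^\top$ and $\mathbb E\,\mathbf zf=\mathbf e_1$. When $N\ge k$, the Sherman–Morrison formula and (F1) give, conditionally on $N$,
$$b_1=\frac1{1+\omega},\qquad\omega=\frac1{(\mathbf W^{-1})_{11}}\sim\frac{\chi^2_{N-k+1}}{np'} .$$
By Chebyshev's inequality, (F2) and $k\le cn$, with probability at least $0.9$,
$$\tfrac12\mathbf I\preceq\mathbf W\preceq2\mathbf I,\qquad\Big|\omega-1+\frac{k-1}{np'}\Big|\le\frac C{\sqrt n}.$$
On this event the law is a core. Its lifts lie in $\mathcal P(k,B)$, because $\frac12\mathbf I\preceq\mathbf S_0\preceq3\mathbf I$ and $\|\mathbf w^*\|_{\mathbf M}^2\le\mathbb Ef^2=1$.

The two centres of $\omega$ differ by $3(k-1)/(2n)$, and $\omega\le2$. For $C_1$ large, Lemma 3 applies with $\Delta\gtrsim k/n$. □

### A.3 A Second Construction

The following priors serve for both Theorem 2 and Theorem 6. Let $\sqrt n/2\le k\le cn$, $B\ge1$, $0<\kappa\le1/2$ and $\iota\in\{0,1\}$. Put
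$$p=\frac12+\frac k{2n},\qquad\tau^2=\frac{B^2}k,\qquad\alpha=\frac{\iota\kappa}{n\tau^2},\qquad\boldsymbol\Sigma_\pm=\begin{bmatrix}1&\pm\kappa\\ \pm\kappa&1\end{bmatrix}.$$
For $\vartheta=\pm1$, the prior $\Pi_\vartheta$ draws $\mathbf q\sim\mathcal N(\mathbf 0,\tau^2\mathbf I_k)$. Given $\mathbf q$, a sample is generated as follows.

- With probability $p$, draw independently $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I_k/p)$ and $(\eta,\eta')\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_\vartheta)$.
- Otherwise set $\boldsymbol\zeta=\mathbf 0$ and draw $(\eta,\eta')\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{-\vartheta})$.

Set $\mathbf z=(\eta-\vartheta\alpha\,\mathbf q^\top\boldsymbol\zeta,\ \boldsymbol\zeta)\in\mathbb R^{k+1}$ and $f=(\eta'+\mathbf q^\top\boldsymbol\zeta)/2$. This law is a core.

The vector $\boldsymbol\zeta$ has covariance $\mathbf I$ and is uncorrelated with $(\eta,\eta')$. Also $\theta:=\mathbb E\eta\eta'=\vartheta\kappa k/n$. The linear projection of $2f$ on $\mathbf z$ is therefore $\theta\eta+\mathbf q^\top\boldsymbol\zeta$, and
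$$b_1=\frac{\vartheta\kappa k}{2n},\qquad h^2=\frac{1-\theta^2}4,\qquad\mathbb Ef^2=\frac{1+\|\mathbf q\|^2}4. \tag{1}$$
With probability $1-o(1)$, we have $\|\mathbf q\|^2\le2B^2$.

**Lemma 4.** *Uniformly in the parameters,*
$$\mathrm{TV}(\mathcal G_+,\mathcal G_-)\le C\kappa\Big(1+\frac k{B\sqrt n}\Big(\frac kn\Big)^{\iota/2}\Big)+o(1).$$

*Proof.* Let $m$ be the number of samples from the first component. Let $\mathbf Z$ have rows $\boldsymbol\zeta_i^\top$, and put $\mathbf V=\mathbf Z^\top\mathbf Z$. The joint law of the component labels and $\mathbf Z$ depends on neither $\vartheta$ nor $\mathbf q$. With probability $1-o(1)$, we have $|m-np|\le n^{2/3}$ and, by (F2), $\mathbf V\succeq n\mathbf I/2$. Condition on labels and $\mathbf Z$ with these properties.

Regress the columns $(z_{i1})_i$ and $(2f_i)_i$ on $\mathbf Z$. The Gram matrix is a function of $\mathbf V$, the $2\times2$ Gram matrix of the residuals, and the two coefficient vectors
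$$-\vartheta\alpha\mathbf q+\mathbf V^{-1}\mathbf Z^\top\boldsymbol\eta,\qquad\mathbf q+\mathbf V^{-1}\mathbf Z^\top\boldsymbol\eta' .$$
The columns of $\mathbf Z$ are supported on the first component, where the pairs $(\eta_i,\eta_i')$ are i.i.d. Gaussian. Hence the residual Gram matrix is independent of the coefficient vectors. It is a sum of independent $\mathcal W_2(m-k,\boldsymbol\Sigma_\vartheta)$ and $\mathcal W_2(n-m,\boldsymbol\Sigma_{-\vartheta})$ matrices. It suffices to bound the two distances separately.

*Residuals.* Put $N_0=\min\{m-k,n-m\}\ge n/4$ and $J=|2m-n-k|=2|m-np|$. Under either sign, the residual Gram matrix is a sum of three independent terms: a $\mathcal W_2(N_0,\boldsymbol\Sigma_+)$ matrix, a $\mathcal W_2(N_0,\boldsymbol\Sigma_-)$ matrix, and a remainder. The remainder is $\mathcal W_2(J,\boldsymbol\Sigma_+)$ under one sign and $\mathcal W_2(J,\boldsymbol\Sigma_-)$ under the other.

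Couple the remainders so that they differ only in the sign of the off-diagonal entry. That entry has mean absolute value at most $\kappa J+\sqrt{2J}$. Applying Lemma 2 to the first term, conditionally on the others, bounds the distance by $C(\kappa J+\sqrt J)/\sqrt n$. Since $\mathbb EJ\le\sqrt n$, its expectation is at most $C\kappa+o(1)$.

*Coefficients.* Work in an eigenbasis of $\mathbf V$, with eigenvalues $V_j$. The coefficients form $k$ independent centred Gaussian pairs. The $j$-th pair has variances $\alpha^2\tau^2+1/V_j$ and $\tau^2+1/V_j$, and covariance $\vartheta\kappa(1/V_j-\iota/n)$. Its correlation $\vartheta\rho_j$ satisfies
$$\rho_j^2\le\frac{\kappa^2(1-\iota V_j/n)^2}{V_j\tau^2}\le\frac{2\kappa^2k}{nB^2}(1-\iota V_j/n)^2 .$$
The Kullback–Leibler divergence between the two signs is $\sum_j2\rho_j^2/(1-\rho_j^2)$. If $\sum_j\rho_j^2\le1/2$, Pinsker's inequality bounds the distance by $(2\sum_j\rho_j^2)^{1/2}$. Otherwise that bound is trivial.

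For $\iota=0$, we have $\sum_j(1-\iota V_j/n)^2=k$. For $\iota=1$, its expectation is
$$\mathbb E\|\mathbf V/n-\mathbf I\|_F^2\le\mathbb E\|\boldsymbol\zeta\|^4/n\le6k^2/n.$$
Jensen's inequality completes the proof. □

### A.4 Lower Bound in Theorem 2

The term $1/n$ was proved in Appendix A.2, with a fixed Gaussian law of $\mathbf x$. We may therefore assume $k\ge\sqrt n$.

Use Appendix A.3 with $k-1$ in place of $k$, with $\iota=0$, and with $\kappa=c'\min\{1,B\sqrt n/k\}$. For a small constant $c'$, Lemma 4 gives $\mathrm{TV}(\mathcal G_+,\mathcal G_-)\le1/2$. Here $\mathbb E\,\mathbf z\mathbf z^\top=\mathbf I_k$ and $\mathbf b=(\theta,\mathbf q)/2$. If $\|\mathbf q\|^2\le2B^2$, then
$$\|\mathbf w^*\|_{\mathbf M}^2=\frac{\theta^2+\|\mathbf q\|^2}{4B^2}+h^2\le1,$$
so the lifts lie in $\mathcal P_0(k,B)$. Lemma 3 and (1) give risk $\gtrsim\kappa^2k^2/n^2\eqsim\min\{k^2/n^2,B^2/n\}$.

For the last assertion, note that $\xi=(\eta'-\theta\eta)/\sqrt{1-\theta^2}$. The law of $(\mathbf z,\xi)$ does not depend on $\mathbf q$. Changing $\vartheta$ replaces it by the law of $(\mathbf z,-\xi)$, which in the lift amounts to replacing $\mathbf u$ by $-\mathbf u$. Thus all lifts have the same law of $\mathbf x$ up to a rotation of the tail. Such rotations preserve $\mathbf M$, $\mathbf T$ and the risk of an equivariant estimator. □

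## B Proofs of the Upper Bounds in Section 4

### B.1 Proof of Theorem 3

We combine a lower-tail argument in the style of Koltchinskii and Mendelson (2015) with leave-one-out identities, as used for ridge regression by Mourtada and Rosasco (2022). Constants depend on $\psi$ and $C_0$.

For a complex vector $\mathbf u$, write $[\mathbf u]=\|\mathbf A^{-1}\mathbf u\|_{\mathbf S}$. Splitting into real and imaginary parts, Assumption 2 gives $\mathbb E|\mathbf u^\top\mathbf x|^2|\mathbf v^\top\mathbf x|^2\le\psi\|\mathbf u\|_{\mathbf S}^2\|\mathbf v\|_{\mathbf S}^2$.

**Step 1: the lower tail.** Let $\hat{\mathbf S}_\circ$ be $\hat{\mathbf S}$ with three summands deleted, and put
$$\Lambda_\circ=1+\|\mathbf A^{1/2}(\hat{\mathbf S}_\circ+\lambda\mathbf I)^{-1}\mathbf A^{1/2}\|.$$
We claim that $\mathbb E\Lambda_\circ^4\lesssim1$.

Let $F(t)=\min\{t^2,2\psi\}$. Since $t^2-F(t)\le t^4/(8\psi)$, every real $\mathbf u$ with $\|\mathbf u\|_{\mathbf A}\le1$ satisfies $\mathbb EF(\mathbf u^\top\mathbf x)\ge\|\mathbf u\|_{\mathbf S}^2-1/8$. Consider the supremum, over these $\mathbf u$, of $\mathbb EF(\mathbf u^\top\mathbf x)$ minus its average over the $n-3$ samples. By symmetrization and contraction, its mean is at most $4\sqrt{2\psi d_\lambda/(n-3)}\le1/8$. By the bounded differences inequality, it exceeds $1/4$ with probability at most $e^{-(n-3)/(128\psi^2)}$.

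Outside this event, $\hat{\mathbf S}_\circ+\lambda\mathbf I\succeq\frac{n-3}n\cdot\frac58\mathbf A\succeq\frac14\mathbf A$. We always have $\Lambda_\circ\le2+n^{C_0}$, and the claim follows.

**Step 2: leave-one-out resolvents.** Let $z$ lie in $\Omega=\{z\in\mathbb C:|z|\ge\lambda,\ |\arg z|\le3\pi/4\}$. Then $|t+z|\ge(t+\lambda)/3$ for all $t\ge0$. Write $\mathbf x=\mathbf x_1$ and $\hat{\mathbf S}_-=\hat{\mathbf S}-\mathbf x\mathbf x^\top/n$. Define $\Lambda_-$ from $\hat{\mathbf S}_-$ as in Step 1, and put
$$\mathbf R=(\mathbf S+z\mathbf I)^{-1},\qquad\hat{\mathbf R}=(\hat{\mathbf S}+z\mathbf I)^{-1},\qquad\mathbf R_-=(\hat{\mathbf S}_-+z\mathbf I)^{-1}.$$
Both $\|\mathbf A^{1/2}\mathbf R_-\mathbf A^{1/2}\|$ and $\|\mathbf A^{1/2}\mathbf R_-\hat{\mathbf S}_-^{1/2}\|$ are at most $3\Lambda_-$. With $\tilde{\mathbf u}=\mathbf R\mathbf u$, we have $\|\tilde{\mathbf u}\|_{\mathbf S}\le3[\mathbf u]$ and $\mathbf R_-\mathbf u=\tilde{\mathbf u}+\mathbf R_-(\mathbf S-\hat{\mathbf S}_-)\tilde{\mathbf u}$. Hence
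$$\|\mathbf R_-\mathbf u\|_{\mathbf S}^2\lesssim\Lambda_-^2\Big(\|\tilde{\mathbf u}\|_{\mathbf S}^2+\frac1n\sum_{i\ge2}|\tilde{\mathbf u}^\top\mathbf x_i|^2\Big).$$
Multiply this by the same bound for $\mathbf v$ and expand. In a term involving $\mathbf x_i$ and $\mathbf x_j$, bound $\Lambda_-$ by a $\Lambda_\circ$ that omits $\mathbf x_1,\mathbf x_i,\mathbf x_j$. Independence and Step 1 give
$$\mathbb E\,\|\mathbf R_-\mathbf u\|_{\mathbf S}^2\|\mathbf R_-\mathbf v\|_{\mathbf S}^2\lesssim[\mathbf u]^2[\mathbf v]^2,\qquad\text{and so}\qquad\mathbb E\|\mathbf R_-\mathbf u\|_{\mathbf S}^2\lesssim[\mathbf u]^2. \tag{2}$$

**Step 3: variance and mean.** Let $\ell=\mathbf x^\top\mathbf R_-\mathbf x/n$. It lies in the convex cone generated by $1$ and $\bar z$, so $|1+\ell|\ge1/\sqrt2$. Also $|\ell|\le3\Lambda_-\mathbf x^\top\mathbf A^{-1}\mathbf x/n$. By Sherman–Morrison,
$$\hat{\mathbf R}-\mathbf R_-=-\frac{\mathbf R_-\mathbf x\mathbf x^\top\mathbf R_-}{n(1+\ell)},\qquad\mathbf x^\top\hat{\mathbf R}=\frac{\mathbf x^\top\mathbf R_-}{1+\ell}. \tag{3}$$
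From (2), (3) and the Efron–Stein inequality,
$$\mathbb E|\mathbf u^\top(\hat{\mathbf R}-\mathbf R_-)\mathbf v|^2\lesssim\frac{[\mathbf u]^2[\mathbf v]^2}{n^2},\qquad\operatorname{Var}(\mathbf u^\top\hat{\mathbf R}\mathbf v)\lesssim\frac{[\mathbf u]^2[\mathbf v]^2}n. \tag{4}$$
For the mean, use $\hat{\mathbf R}-\mathbf R=\mathbf R(\mathbf S-\hat{\mathbf S})\hat{\mathbf R}$. Exchangeability gives $\mathbb E\,\hat{\mathbf S}\hat{\mathbf R}=\mathbb E\,\mathbf x\mathbf x^\top\hat{\mathbf R}$, so by (3),
$$\mathbb E\,\mathbf u^\top(\hat{\mathbf R}-\mathbf R)\mathbf v=\mathbb E\,(\mathbf S\tilde{\mathbf u})^\top(\hat{\mathbf R}-\mathbf R_-)\mathbf v+\mathbb E\Big[(\tilde{\mathbf u}^\top\mathbf x)(\mathbf x^\top\mathbf R_-\mathbf v)\frac\ell{1+\ell}\Big].$$
Since $[\mathbf S\tilde{\mathbf u}]\le\|\tilde{\mathbf u}\|_{\mathbf S}$, the first term is $O([\mathbf u][\mathbf v]/n)$ by (4). By Cauchy–Schwarz, Assumption 2, Step 1 and (2), the modulus of the second is at most
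$$C\frac{d_\lambda}n\|\tilde{\mathbf u}\|_{\mathbf S}\ \mathbb E\big[\Lambda_-\|\mathbf R_-\mathbf v\|_{\mathbf S}\big]\lesssim\frac{d_\lambda}n[\mathbf u][\mathbf v].$$

Now take $\mathbf v=\mathbf w^*$. Sum the variance bound over $\mathbf u=\mathbf T^{1/2}\mathbf e_j$. Maximize the mean bound over $\mathbf u=\mathbf T^{1/2}\mathbf e$ with $\|\mathbf e\|=1$. Uniformly in $z\in\Omega$, this gives
$$\mathbb E\|\lambda(\hat{\mathbf R}-\mathbf R)\mathbf w^*\|_{\mathbf T}^2\lesssim\beta^2\Big(\frac{\operatorname{tr}\mathbf T_\lambda}n+\|\mathbf T_\lambda\|\frac{d_\lambda^2}{n^2}\Big). \tag{5}$$

**Step 4: the two filters.** We have $\hat{\mathbf w}-\mathbf w^*=-\varphi(\hat{\mathbf S})\mathbf w^*+g(\hat{\mathbf S})\mathbf X^\top\boldsymbol\epsilon/n$. For ridge regression, (5) at $z=\lambda$ bounds $\mathbb E\|(\varphi(\hat{\mathbf S})-\varphi(\mathbf S))\mathbf w^*\|_{\mathbf T}^2$. For gradient flow, the same bound follows from (5), Minkowski's inequality and
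$$e^{-t/\lambda}=\frac1{2\pi\mathrm i}\int_{\partial\Omega}\frac{e^{z/\lambda}}{t+z}\,dz,\qquad\int_{\partial\Omega}|e^{z/\lambda}|\,|dz|\lesssim\lambda ,$$
where $\partial\Omega$ is oriented upwards.

Both filters satisfy $0\le g(t)\le2/(t+\lambda)$. With $z=\lambda$ and $\mathbf u_j=\mathbf T^{1/2}\mathbf e_j$, the label noise contributes at most
$$\frac{4\sigma^2}n\sum_j\mathbb E(\mathbf x^\top\hat{\mathbf R}\mathbf u_j)^2\le\frac{4\sigma^2}n\sum_j\mathbb E\|\mathbf R_-\mathbf u_j\|_{\mathbf S}^2\lesssim\frac{\sigma^2\operatorname{tr}\mathbf T_\lambda}n,$$
by (3) and (2). □

### B.2 Upper Bounds in Theorems 1 and 2

Apply Theorem 3 to ridge regression with $\lambda=n^{-2}$. On $\mathcal P(k,B)$, we have $\|\mathbf S\|\le4n^2\lambda$ and
$$d_\lambda\le k+1,\qquad\beta^2\le16\lambda^2B^2+1\le2,\qquad\operatorname{tr}\mathbf T_\lambda\le4\operatorname{tr}\mathbf T,\qquad\|\mathbf T_\lambda\|\le4\|\mathbf T\|.$$
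Moreover $\|\varphi(\mathbf S)\mathbf w^*\|_{\mathbf T}^2\le64\lambda^2B^2\|\mathbf T\|\le64\|\mathbf T\|/n^2$. This proves the upper bound in Theorem 1.

On $\mathcal P_0(k,B)$, the preconditioned estimator $\hat w_1=\frac1n\sum_ix_{i1}y_i$ is unbiased. Its variance is at most $(1+9\|\mathbf w^*\|_{\mathbf S}^2)/n\le10B^2/n$. Choosing the estimator with the smaller bound proves the upper bound in Theorem 2. □

## C Proofs of Optimality Analysis in Section 5

### C.1 Proof of Proposition 4

The argument follows the step-decay analyses of Ge et al. (2019) and Wu et al. (2022). We include it because we need a bound that does not grow with $B$.

First let $\mathbf S$ be arbitrary and $\delta\le1/(4\psi\operatorname{tr}\mathbf S)$. Put $\mathbf P_{s,t}=\prod_{u=s+1}^t(\mathbf I-\delta_u\mathbf S)$ and $r_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|_{\mathbf S}^2$. The update reads
$$\mathbf w_t-\mathbf w^*=(\mathbf I-\delta_t\mathbf S)(\mathbf w_{t-1}-\mathbf w^*)+\delta_t\big[(\mathbf S-\mathbf x_t\mathbf x_t^\top)(\mathbf w_{t-1}-\mathbf w^*)+\epsilon_t\mathbf x_t\big].$$
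The bracket is a martingale difference with covariance at most $(\sigma^2+\psi r_{t-1})\mathbf S$. Hence, for every $\mathbf U\succeq\mathbf O$,
$$\mathbb E\|\mathbf w_t-\mathbf w^*\|_{\mathbf U}^2\le\|\mathbf P_{0,t}\mathbf w^*\|_{\mathbf U}^2+\sum_{s\le t}(\sigma^2+\psi r_{s-1})\,\delta_s^2\operatorname{tr}(\mathbf U\mathbf S\mathbf P_{s,t}^2). \tag{6}$$

Every eigenvalue $\mu$ of $\mathbf S$ satisfies
$$\sum_{s\le t}\delta_s\mu\prod_{u=s+1}^t(1-\delta_u\mu)\le1,\qquad\sum_{s\le KL}\delta_s^2\mu^2\prod_{u=s+1}^{KL}(1-\delta_u\mu)^2\lesssim\frac1K. \tag{7}$$
The first sum telescopes. For the second, put $x_\ell=K\delta\mu/4^{\ell-1}$. Stage $\ell<L$ contributes at most $x_\ell^2e^{-x_\ell/2}/K$, and these terms sum to $O(1/K)$. The last stage contributes at most $x_L^2/K\le1/K$.

Taking $\mathbf U=\mathbf S$ in (6) and using the first part of (7), induction gives $r_t\le2\|\mathbf w^*\|_{\mathbf S}^2+\sigma^2$. Taking $\mathbf U=\mathbf T$ and using the second part then gives
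$$\mathbb E\|\mathbf w_{KL}-\mathbf w^*\|_{\mathbf T}^2\lesssim\|\mathbf P_{0,KL}\mathbf w^*\|_{\mathbf T}^2+\psi(\sigma^2+\|\mathbf w^*\|_{\mathbf S}^2)\frac{\operatorname{tr}(\mathbf T\mathbf S^{-1})}K. \tag{8}$$

Now consider $\mathcal P(k,B)$. The stated $\delta$ is admissible because $\operatorname{tr}\mathbf S\le4k+1$. Let $\pi_t=\prod_{u\le t}(1-\delta_u/4)$. For a head eigenvalue $\mu\ge1/4$,
$$\pi_{s-1}\prod_{u=s+1}^t(1-\delta_u\mu)\le2\pi_t. \tag{9}$$
We show by induction that $r_t\le4+2B^2\pi_t$. This holds at $t=0$. In (6) with $\mathbf U=\mathbf S$, the first term is at most $1+B^2\pi_t$. Bound $\sigma^2+\psi r_{s-1}$ by $(1+4\psi)+2\psi B^2\pi_{s-1}$. By (7) and (9):

- The constant part contributes at most $(1+4\psi)\delta\operatorname{tr}\mathbf S\le5/4$.
- The other part contributes at most $4\psi B^2\pi_t\,\delta\operatorname{tr}\mathbf S\le B^2\pi_t$ on the head.
- It contributes at most $2\psi B^2\delta n^{-2}\le1$ on the tail.

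This closes the induction. The same splitting with $\mathbf U=\mathbf T$, which has no tail part, gives
$$\mathbb E\|\mathbf w_{KL}-\mathbf w^*\|_{\mathbf T}^2\lesssim\operatorname{tr}(\mathbf T)\,(1/K+B^2\pi_{KL}).$$
Finally, $\pi_{KL}\le e^{-K\delta/4}\le n^{-3}$ when $k\le cn/\ln^2n$. □

### C.2 Proof of Theorem 6

Constants depend on $a$ and $r$. Throughout the class, $\operatorname{tr}(\mathbf T\mathbf S^{-1})\le c_0$.

**SGD.** Take $\delta=1/(36c_0\sum_{i\ge1}i^{-a})$. The second term of (8) is $O(1/K)$. By Cauchy–Schwarz and a dyadic decomposition, the first is at most
$$\sum_i\frac{v_i^2}{\lambda_i}e^{-2K\delta\lambda_i}\lesssim\sum_{j=1,2,4,\dots}j^{1-ra}e^{-cKj^{-a}}\lesssim K^{-(ra-1)/a}.$$
This is $O(1/K)$ when $ra\ge1+a$.

**Ridge regression.** Let $2\le ra\le3$, $k=\lfloor n^{2/(1+ra)}\rfloor$ and $\lambda=k^{-a}$. Then $d_\lambda\lesssim k\le n^{2/3}$, $\|\mathbf S\|/\lambda\lesssim n^a$, $\beta\le1$ and $\operatorname{tr}\mathbf T_\lambda\le c_0$. Since $0<ra-1<2a$,
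$$\|\varphi(\mathbf S)\mathbf w^*\|_{\mathbf T}^2\lesssim\sum_{j=1,2,4,\dots}j^{1-ra}\min\{1,(j/k)^{2a}\}\lesssim k^{1-ra}.$$
Theorem 3 gives risk $\lesssim k^{1-ra}+1/n+k^2/n^2\eqsim n^{-2(ra-1)/(ra+1)}$. For $ra>3$, the class is contained in the one with $ra=3$.

**Lower bound.** A two-point argument with Gaussian covariates, $\mathbf S=\operatorname{diag}\{i^{-a}\}$ and $\mathbf v=\mathbf e_1$ gives $1/n$ for every $r$.

For $2\le ra\le3$, use Appendix A.3 with the same $k$ as above, $B=1$ and $\iota=1$. Since $k^3\le n^2$, Lemma 4 gives $\mathrm{TV}(\mathcal G_+,\mathcal G_-)\le1/2$ for a small constant $\kappa$. Restrict to $\|\mathbf q\|^2\le2$ and lift with $\nu=D^{-a}$. Lemma 3 and (1) give a lower bound of order $k^2/n^2\eqsim n^{-2(ra-1)/(ra+1)}$ for the target point $\mathbf v=\mathbf e_1$.

It remains to move these problems into $\mathcal Q(a,r)$. Put $\mu=k^{-a}$ and multiply the $k$ coordinates $\boldsymbol\zeta$ by $\sqrt\mu$. Append independent centred Gaussian coordinates with variances $i^{-a}$, for $2\le i\le k$ and $2k<i\le D$. These operations preserve Assumptions 1 and 2, the coefficient $w_1^*$, and $\|\mathbf w^*\|_{\mathbf S}^2=\mathbb Ef^2\le3/4$. By Lemma 1, the new training loss can be simulated from the old one, so the lower bound carries over.

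Let $\varrho=\alpha\|\mathbf q\|\le k/n$. The plane spanned by $\mathbf e_1$ and the direction $\mathbf q$ in the $\boldsymbol\zeta$-block is invariant under the new $\mathbf S$. In a suitable orthonormal basis of this plane starting with $\mathbf e_1$, the restriction of $\mathbf S$ is
$$\begin{bmatrix}1+\varrho^2&\varrho\sqrt\mu\\ \varrho\sqrt\mu&\mu\end{bmatrix}.$$
Its determinant is $\mu$. Its larger eigenvalue lies in $[1,3]$, so its smaller eigenvalue $\mu'$ lies in $[\mu/3,\mu]$. The remaining eigenvalues of $\mathbf S$ are $\mu$ with multiplicity $k-1$, the appended variances, and $D^{-a}$ with multiplicity $D$.

Assign the larger eigenvalue to position $1$, the appended variances to their own indices, $\mu'$ and the copies of $\mu$ to positions $k+1,\dots,2k$, and the copies of $D^{-a}$ to positions $D+1,\dots,2D$. The entry at position $i$ is then within a factor $3\cdot2^a$ of $i^{-a}$. Sorting preserves this property, so the eigenvalue condition holds.

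The point $\mathbf e_1$ has only two nonzero spectral components. The top one contributes at most $1$ to $\sum_iv_i^2/\lambda_i$. The eigenvector equation for $\mu'\le1/2$ shows that the other has squared length at most $4\varrho^2\mu$. It therefore contributes at most
$$12\varrho^2\le12k^2/n^2\le12k^{1-ra}.$$
This contribution occurs at indices at most $3k$, since at most $3k$ eigenvalues are $\mu/3$ or larger. For $j\le3k$, we have $12k^{1-ra}\le108\,j^{1-ra}$. Hence the tail-sum condition holds, and the problems lie in $\mathcal Q(a,r)$. □
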